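# The Limits of Pairwise and Higher-Order Counts in Item Response Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral algorithm of Nguyen and Zhang estimates the $m$ item parameters of a Rasch model from counts of pairs of responses. When each of $n$ users sees each item with probability $p$, they bound its squared error by roughly $m/(np^2)$ in general, and by the optimal $m/(np)$ when users see many items. We determine how far these results can be improved when $p$ is only a *lower bound* on the sampling probabilities. Among all estimators that see the assignment matrix and the joint response counts of at most $r$ items at a time, the minimax squared error has order
$$\frac{m}{np^2\,\min\{r^2,\;m,\;1/p\}},$$
provided that $np^2\ge m^{Cr}$. We show that a condition of this form is necessary. In particular, the weaker of the two published rates is exactly optimal among pairwise methods, and giving these methods additional responses can raise their error by a factor $1/p$. For $mp\ge1$, counts of order $p^{-1/2}$ are necessary and sufficient to recover the rate $m/(np)$. A spectral algorithm with Chebyshev weights attains the bound at every order.

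## 1 Introduction

Item response theory infers latent properties of users and items from the way users respond to items. In the Rasch model [16], user $l$ has an ability $\theta_l^*$, item $i$ has a difficulty $\beta_i^*$, and the responses are independent with
$$\Pr(X_{li}=1)=\sigma(\theta^*_l-\beta^*_i),\qquad \sigma(t)=1/(1+e^{-t}). \tag{1}$$
The goal is to estimate $\beta^*$ without knowing the abilities.

A long-standing approach first reduces the data to counts over pairs of items. Examples are Choppin's method [7], the unweighted pairwise likelihood [19], and the limited-information estimators of psychometrics [12], which may also use triples or larger sets. The spectral algorithm of Nguyen and Zhang [1] belongs to this family. It uses the *pairwise differential measurements* $Y_{ij}$, the number of users who respond $1$ to item $i$ and $0$ to item $j$, as the transition rates of a Markov chain.

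Under uniform sampling with probability $p$ and $np^2\gtrsim\log m$, they prove two guarantees. The squared error is $O(\max\{m,\log np^2\}/(np^2))$ for every $m$ [1, Thm. 3.1], and it is $O(m/(np))$ when $mp\gtrsim\log n$ [1, Thm. 3.3]. The second rate is optimal. They suggest that the first may be optimal for constant $m$. As evidence, they prove a lower bound of order $1/(np^2)$ for $m=2$, valid for unbiased estimators that use only differential measurements [1, Thm. 3.5].

They also observe that real assignments are skewed. We therefore let every user-item pair have its own sampling probability, subject to being at least $p$. This only supplies more data, so one might expect both guarantees to survive. We show that the first survives and the second does not. The loss occurs when the counts are formed, so it cannot be repaired by processing them differently, or by counting triples or sets of any fixed size.

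**Our Contributions:**

- In Section 2, we describe a family of spectral algorithms indexed by the order $r$ of the counts they use. The member with $r=2$ is the algorithm of [1].
- In Section 3, we prove our main result, a lower bound for *all* estimators based on counts of order $r$ (Theorem 3.3). It matches our upper bound (Theorem 3.1) up to a constant. The three rates of [1], namely $m/(np^2)$, $1/(np^2)$ and $m/(np)$, are the three branches of the resulting formula.
- In Section 4, we give an explicit example in which a few very active users force the error $m/(np^2)$ on the original algorithm throughout the range $np^2\gtrsim\log m$. We also show that the sample size condition of the main theorem is sharp up to the constant in the exponent.

### 1.1 Notations and Problem Formulation

There are $n$ users and $m\ge2$ items. All parameters lie in $[-\kappa,\kappa]$ for a known constant $\kappa>0$, and $\sum_i\beta_i^*=0$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change between occurrences.

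The assignment matrix is $A\in\{0,1\}^{n\times m}$. We imagine that all responses are drawn from (1), independently of $A$, and that $X_{li}$ is displayed as $*$ when $A_{li}=0$. User $l$ answers the set $S_l=\{i:A_{li}=1\}$, of size $k_l$, and her displayed row is $X_l$.

**Sampling Model:** The $A_{li}$ are independent, with unknown probabilities $\Pr(A_{li}=1)=p_{li}\in[p,1]$. The *worst-case risk* of an estimator $\beta$ is the supremum of $\mathbb E\|\beta-\beta^*\|_2^2$ over all admissible $\beta^*$, $\theta^*$ and $(p_{li})$.

**Estimators of Order $r$:** For $2\le r\le m$, the *counts of order $r$* are the numbers
$$\#\{l:\ S\subseteq S_l,\ X_{lj}=x_j\text{ for all }j\in S\},\qquad |S|\le r,\quad x\in\{0,1\}^S .$$
An estimator has *order $r$* if it is a function, possibly randomized, of these counts and of the entire matrix $A$. It may be biased and may use unlimited computation. We write $\mathcal R_r$ for the smallest worst-case risk of such an estimator, and we put
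$$N_r=np^2\min\{r^2,\ m,\ 1/p\}.$$
The original, accelerated and regularized algorithms of [1] all have order 2.

## 2 The Weighted Spectral Estimator

A user with $k$ responses contributes on the order of $k^2$ pairs to $Y$, so very active users are over-represented. The familiar remedy is to give her a weight of about $1/k$. For a weight function $\omega$, define
$$Y^\omega_{ij}=\sum_{l:\,i,j\in S_l}\omega(k_l)\,X_{li}(1-X_{lj})\qquad(i\ne j). \tag{2}$$
The weight $1/k$ cannot in general be applied once the data have been reduced to counts, but a polynomial weight can. With $\mathcal T_{r-1}$ the Chebyshev polynomial of degree $r-1$, let
$$\omega_r(k)=\frac{1}{k+m/r^2}\left(1-\frac{\mathcal T_{r-1}(1-2k/m)}{\mathcal T_{r-1}(1+2/r^2)}\right).$$
This is the approximate reciprocal used in the classical Chebyshev iteration.

> **Algorithm 1: Weighted Spectral Estimator**
>
> **Input:** The matrix $Y^\omega$, by default with $\omega=\omega_r$.
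> **Output:** An estimate $\beta$ of the item parameters.
>
> 1. Form the Markov chain with off-diagonal transition probabilities $Y^\omega_{ij}/d$, for a sufficiently large $d$.
> 2. Compute any stationary distribution $\pi$.
> 3. Set $\bar\beta_i=\log\max\{\pi_i,\ e^{-2\kappa}/m\}$.
> 4. Return $\bar\beta$ minus its average.

**Proposition 2.1.** *The function $\omega_r$ is a polynomial of degree at most $r-2$, and*
$$\tfrac13\le (k+m/r^2)\,\omega_r(k)\le\tfrac53\qquad(0\le k\le m).$$
*Algorithm 1 with weight $\omega_r$ has order $r$. For $r=2$ it is the spectral algorithm of [1].*

## 3 Theoretical Analysis

We state the upper bound first and then the lower bounds. Complete proofs are in the appendices.

### 3.1 Finite Sample Error Guarantees

**Theorem 3.1.** *If $N_r\ge C\log m$, then Algorithm 1 with weight $\omega_r$ has worst-case risk at most $Cm/N_r$.*

For $r=2$, this extends the first guarantee of [1] to non-uniform sampling, under the same sample size condition and without the logarithmic term. For $mp\ge1$ and $r\ge p^{-1/2}$, it gives the rate $m/(np)$ as soon as $np\gtrsim\log m$.

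Skewed sampling can make the spectral gap of the chain very small, so we do not use the perturbation argument of [1]. Instead we test the stationarity equations against a clipped version of $\pi^*/\pi$, where $\pi^*\propto e^{\beta^*}$. This yields an energy inequality that holds for every data set.

### 3.2 Minimax Lower Bounds

The first lower bound places no restriction on the estimator.

**Theorem 3.2.** *Every estimator, even one that sees all the data, has worst-case risk at least*
$$\frac{cm}{\max\{1,\ np^2\min\{m,1/p\}\}} .$$

For constant $m$ and $np^2\ge1$, this is of order $1/(np^2)$. Hence, in our sampling model, the optimality suggested in [1] holds among all estimators. Our main theorem measures the further loss caused by reducing the data to counts.

**Theorem 3.3.**

1. *If $np^2\ge m^{Cr}$, then $\mathcal R_r\ge cm/N_r$.*
2. *If $np^2\ge m^C$, then every estimator that depends only on $A$ and $Y$ has worst-case risk at least $cm/(np^2)$. This remains true if it is known that $\theta^*=0$ and that $p_{li}$ does not depend on $i$.*

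**Corollary 3.4.** *If $np^2\ge m^{Cr}$, then*
$$\mathcal R_r\asymp\frac{m}{np^2\min\{r^2,m,1/p\}},$$
*with constants independent of $n,m,p$ and $r$. In particular, the algorithm of [1] is minimax optimal up to a constant among all estimators of order 2.*

The mechanism is as follows. A user who answers each item with probability $\rho$ adds a multiple of $\rho^t$ to the expected count for $t$ items, but carries information of order only $\rho$ about any one item. Thus $np^2$ users with constant $\rho$ move the pair counts as much as $n$ users with $\rho=p$. The noise of the small group then masks the signal of the large one.

To mask all counts of order $r$ at once, we write $p^t$ as a signed combination of powers $\rho_j^t$, simultaneously for $2\le t\le r$. The Markov brothers' inequality shows that this can be done with users whose total information is $O(np^2r^2)$. The case $t=1$ is handled by showing harder items slightly more often to stronger users. Since the counts are observed exactly, matching their means is not enough. A Fourier argument shows that their fine arithmetic structure reveals almost nothing.

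## 4 Practical Aspects

**A Few Active Users:** Theorem 3.3 needs many users because it covers every estimator. The original algorithm suffers the same loss over the whole range in which it was analyzed.

**Proposition 4.1.** *Let $\beta^*=0$, $\theta^*=0$ and $np^2\ge C\log m$. Suppose that $\lceil np^2\rceil$ users answer every item and that the others are sampled uniformly with probability $p$. Then the spectral algorithm of [1], with any regularization constant $\nu\in[0,1]$ added to the $Y_{ij}$, satisfies $\mathbb E\|\beta-\beta^*\|_2^2\ge cm/(np^2)$.*

Compare this with uniform sampling when $mp\gtrsim\log n$. The expected number of responses has grown by a fraction of about $p$, and the squared error has grown by a factor of order $1/p$. When the raw rows are available, users should therefore be weighted *before* their responses are aggregated.

**Small Samples:** When $n$ is small relative to the number of counts, aggregation can be undone.

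**Theorem 4.2.** *Suppose that $np\ge C\log m$, $mp\ge Cr\log(mn)$ and $n\le (m/(12r))^{r-1}$. Then $\mathcal R_r\le Cm/(np)$.*

For example, let $m$ be large, $p=m^{-1/4}$, $2\le r\le m^{1/10}$ and $n=\lfloor(m/(12r))^{r-1}\rfloor$. Then $np^2\ge m^{r/6}$, yet Theorem 4.2 gives $\mathcal R_r\le Cm^{-1/20}\cdot m/N_r$. So the condition $np^2\ge m^{Cr}$ in Theorem 3.3 cannot be replaced by $np^2\ge m^{r/6}$.

## 5 Related Works

Under uniform sampling, Nguyen and Zhang [2] added entrywise guarantees and a minimax lower bound of order $m/(np)$. Yang and Ma [3] analyzed random pairing for $mp\ge2$ and $np\gtrsim\log^3n$, and also studied a weighted pairwise likelihood. Both of their methods need the individual rows. Peng et al. [15] treat joint maximum likelihood under sparse uniform sampling, and Eggen and Verhelst [8] compare the information in conditional and marginal likelihoods for incomplete designs. Weighting pairs by cluster size is known to improve particular estimators [9, 10]. We are not aware of an earlier minimax rate for the class of all estimators based on counts of a given order.

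Our sampling model is a form of the monotone adversary studied for the Bradley–Terry–Luce model [4, 5, 6]. There, Yang and Ma [6] prove guarantees for unweighted Rank Centrality that cannot deteriorate when comparisons are added. Proposition 4.1 shows that its Rasch counterpart behaves differently, and Theorem 3.3 extends this to all pairwise methods.

Several of our tools are borrowed. The bounded difference and net argument of Lemma A.4 follows [1]. Lemma A.2 is a discrete form of Moser's logarithmic estimate [13], and we follow it with a level set iteration in the style of De Giorgi. The duality between moment matching and polynomial approximation is standard in functional estimation [18]. Bounding a characteristic function by locally decoding its frequency is an idea of Kuperberg, Lovett and Peled [11]. Theorem 4.2 uses Odlyzko's subspace bound [14] in a tensor form related to [20].

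## 6 Ethical Considerations

Counts are sometimes released in place of individual responses in order to protect the respondents. The proof of Theorem 4.2 reconstructs individual responses from counts and a known assignment matrix. Aggregation alone should not be treated as a privacy guarantee.

## 7 Conclusion

When sampling may be skewed and the sample is large, the rate $m/(np^2)$ of the spectral algorithm is the limit of what pairwise counts can deliver. Counts of order $r$ improve it by a factor of order $r^2$, until the full-data rate is reached. We have not determined the risk at sample sizes between those of Theorems 4.2 and 3.3, or the best exponent in the latter.

## A Proofs of Upper Bounds

**Proofs overview:** We prove the following statement for general weights. Theorem 3.1 is the case $h=m/r^2$, by Proposition 2.1, because then $\lambda=np^2/(p+2/m+1/r^2)\ge N_r/4$.

**Theorem A.1.** *Let $h\ge0$, and suppose that $\frac14\le(k+h)\,\omega(k)\le2$ for $2\le k\le m$. Put $\lambda=nmp^2/(mp+2+h)$. If $\lambda\ge C\log m$, then Algorithm 1 with weight $\omega$ has worst-case risk at most $Cm/\lambda$.*

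We first bound an energy by a noise term, and then estimate the two separately.

### A.1 Preliminaries

*Proof of Proposition 2.1.* The bracket in the definition of $\omega_r$ is a polynomial of degree $r-1$ that vanishes at $k=-m/r^2$. Hence $\omega_r$ is a polynomial of degree at most $r-2$.

We have $|\mathcal T_{r-1}|\le1$ on $[-1,1]$. Convexity on $[1,\infty)$ gives $\mathcal T_{r-1}(1+2/r^2)\ge1+2(r-1)^2/r^2\ge3/2$. So the bracket lies in $[1/3,5/3]$.

Expanding $\omega_r(\sum_tA_{lt})$ in (2) produces terms that involve at most $r$ items each. Thus $Y^{\omega_r}$ is a linear function of the counts of order $r$. Finally, $\omega_2$ is a positive constant, which does not affect the stationary distribution. ∎

Let $\Pi_S$ be the orthogonal projection onto the vectors that are supported on $S$ and sum to zero, and let $\Pi=\Pi_{[m]}$. Then
$$\sum_{i,j\in S}(v_i-v_j)^2=2|S|\,v^\top\Pi_Sv. \tag{3}$$
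Define
$$L=\sum_{l:\,k_l\ge2}\frac{k_l}{k_l+h}\Pi_{S_l},\qquad \bar L=\mathbb EL,\qquad \|v\|_*^2=v^\top\bar Lv,$$
$$\mathcal E(v)=\sum_{i\ne j}Y^\omega_{ij}(v_i-v_j)^2,\qquad z(v)=\sum_{i\ne j}e^{\beta_i^*}Y_{ij}^\omega(v_j-v_i).$$
Let $\pi^*_i=e^{\beta_i^*}/\sum_je^{\beta_j^*}$, so that $e^{-2\kappa}\le m\pi_i^*\le e^{2\kappa}$. Put $f_i=\pi_i/\pi_i^*$ and $u_i=\log f_i\in[-\infty,\infty)$.

**Lemma A.2.** *Let $v$ be obtained by clipping every coordinate of $u$ to one real interval of length at most 2. Then $\mathcal E(v)\le4e^{\kappa}z(v)$.*

*Proof.* Stationarity gives $\sum_{i\ne j}\pi_iY^\omega_{ij}(g_j-g_i)=0$ for every vector $g$. With $g=e^{-v}$, this reads
$$\sum_{i\ne j}e^{\beta_i^*}Y^\omega_{ij}\,e^{u_i}(e^{-v_j}-e^{-v_i})=0 .$$
If $u_i>v_i$, then $v_i$ is the upper endpoint of the interval and the bracket is nonnegative. If $u_i<v_i$, the bracket is nonpositive. So replacing $e^{u_i}$ by $e^{v_i}$ increases no term, and
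$$\sum_{i\ne j}e^{\beta_i^*}Y^\omega_{ij}(e^{v_i-v_j}-1)\le0 .$$
Now use $e^t-1\ge t+t^2/4$ for $t\ge-2$. ∎

### A.2 Bounding the energy

We use the matrix Chernoff inequality [17]. Suppose that $M$ is a sum of independent positive semidefinite matrices of dimension at most $m$ and norm at most $R$, and that $\mathbb EM$ has extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$. Then
$$\Pr(\lambda_{\min}(M)\le\mu_{\min}/2)\le me^{-\mu_{\min}/(8R)},\qquad \Pr(\lambda_{\max}(M)\ge2\mu_{\max})\le me^{-\mu_{\max}/(3R)}.$$

**Lemma A.3.** *We have $\bar L\succeq\lambda\Pi$. With probability at least $1-2me^{-c\lambda}$, both $L\preceq2\bar L$ and $\mathcal E(v)\ge c\|v\|_*^2$ for all $v$.*

*Proof.* The matrix $\frac{|S|}{|S|+h}\Pi_S$, taken to be zero for $|S|\le1$, increases with $S$. It therefore suffices to prove the first claim when all $p_{li}=p$.

In that case $\bar L$ is a multiple of $\Pi$ by symmetry. Let $k\sim\mathrm{Bin}(m,p)$ and $k'\sim\mathrm{Bin}(m-2,p)$. Taking traces and applying Jensen's inequality, the multiple is
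$$\frac n{m-1}\,\mathbb E\Big[\frac{k(k-1)}{k+h};\ k\ge2\Big]=nmp^2\,\mathbb E\frac1{k'+2+h}\ge\lambda .$$

Next write $\mathcal E(v)=\sum_lv^\top H_lv$, where $H_l$ is the contribution of user $l$. By (3), $0\preceq H_l\preceq2\Pi$. Since $\mathbb E[X_{li}(1-X_{lj})]\ge c$ for $i\ne j$, we also have $\sum_l\mathbb EH_l\succeq c\bar L$.

Restrict to $\mathbf 1^\perp$ and multiply on both sides by $\bar L^{-1/2}$. The summands of $L$ and of $\sum_lH_l$ then have norm at most $2/\lambda$, and the matrix Chernoff inequality gives both claims. ∎

### A.3 Bounding the noise term

For nonempty $U\subseteq[m]$, let $Z_U$ be the supremum of $z(v)$ over vectors $v$ that are constant outside $U$ and satisfy $\|v\|_*\le1$. Write $Z=Z_{[m]}$.

**Lemma A.4.** *On the event $L\preceq2\bar L$, we have $\Pr(Z_U^2>t\mid A)\le5^{|U|}e^{-ct}$ for all $t>0$.*

*Proof.* By (1), the quantity $e^{\beta_i^*}\mathbb E[X_{li}(1-X_{lj})]$ is symmetric in $i$ and $j$. Hence $\mathbb E[z(v)\mid A]=0$.

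Changing one observed response $X_{li}$ changes $z(v)$ by at most $e^\kappa\omega(k_l)\sum_{j\in S_l}|v_i-v_j|$. By Cauchy–Schwarz and (3), the squares of these bounds sum to at most
$$2e^{2\kappa}\sum_{l:\,k_l\ge2}\omega(k_l)^2k_l^2\,v^\top\Pi_{S_l}v\le Cv^\top Lv\le C\|v\|_*^2.$$
The bounded difference inequality gives $\Pr(z(v)>\sqrt t/2\mid A)\le e^{-ct}$ whenever $\|v\|_*\le1$.

Modulo constant vectors, on which $z$ vanishes, the relevant $v$ form a Euclidean unit ball of dimension at most $|U|$. This ball has a $1/2$-net of size at most $5^{|U|}$, and $Z_U$ is at most twice the maximum of $z$ on the net. A union bound finishes the proof. ∎

### A.4 Putting it all together

*Proof of Theorem A.1.* Work on the event of Lemma A.3. If $v$ is as in Lemma A.2 and is constant outside $U$, then $c\|v\|_*^2\le z(v)\le Z_U\|v\|_*$. Therefore
$$\|\Pi v\|_2^2\le C_1Z_U^2/\lambda \tag{4}$$
for a constant $C_1$.

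Let $\varepsilon=e^{-3}/(2C_1)$. Let $\mathcal G$ be the event that the conclusions of Lemma A.3 hold and that $Z_U^2\le\varepsilon\lambda|U|$ for all nonempty $U$. By Lemma A.4 and $\lambda\ge C\log m$,
$$\Pr(\mathcal G^c)\le2me^{-c\lambda}+\sum_{j\ge1}(5me^{-c\varepsilon\lambda})^j\le C/\lambda,\qquad \mathbb E[Z^2;\mathcal G]\le Cm. \tag{5}$$

*Level sets.* Assume $\mathcal G$, and let $s(t)=\#\{i:u_i>t\}$. Suppose that $0<s(t)\le m/2$. Clip $u$ to $[t,t+1]$ and subtract $t$. The resulting vector $v$ is supported on $s(t)\le m/2$ coordinates, so $s(t+1)\le\|v\|_2^2\le2\|\Pi v\|_2^2$. By (4),
$$s(t+1)\le e^{-3}s(t)\qquad\text{whenever }s(t)\le m/2. \tag{6}$$

Let $M$ be a median of the $f_i$. If $M=0$, then $0<s(t+1)=s(t)\le m/2$ for very negative $t$, which contradicts (6). So $M>0$. Also $M\le2e^{2\kappa}$, because $\sum_i\pi_i^*f_i=1$.

*Error on $\mathcal G$.* Put $t_0=\log M$, and let $v$ be $u-t_0$ clipped to $[-1,1]$. It has median zero. A mean and a median differ by at most one standard deviation, so (4) gives
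$$\|v\|_2^2\le2\|\Pi v\|_2^2\le CZ^2/\lambda .$$
If $u_i\le t_0+1$, then $|f_i/M-1|\le2|v_i|$. For the other coordinates, (6) gives $s(t_0+j)\le e^{-3(j-1)}\|v\|_2^2$ for $j\ge1$. Hence
$$\sum_i(f_i/M-1)^2\le4\|v\|_2^2+\sum_{j\ge1}e^{2(j+1)}s(t_0+j)\le CZ^2/\lambda .$$

The $\pi^*$-mean of $f$ is $1$, so $\sum_i\pi_i^*(f_i-1)^2\le\sum_i\pi_i^*(f_i-M)^2$. It follows that $\|f-\mathbf 1\|_2^2\le CZ^2/\lambda$.

The truncated logarithm in Algorithm 1 is $me^{2\kappa}$-Lipschitz and agrees with the logarithm at each $\pi_i^*$. Since $\beta-\beta^*=\Pi(\bar\beta-\log\pi^*)$, we obtain $\|\beta-\beta^*\|_2^2\le CZ^2/\lambda$ on $\mathcal G$.

*Error off $\mathcal G$.* Since $(\log x)^2\le x$ for $x\ge1$, we always have $(\bar\beta_i+\log m)^2\le4\kappa^2+m\pi_i$. So $\|\beta-\beta^*\|_2^2\le Cm$ for every data set. Together with (5), this proves the theorem. ∎

## B Proofs of Lower Bounds

**Proofs overview:** We build a user whose single responses carry no information (B.2). We then mix activity levels so that the expected counts can be matched (B.3), and show that the law of the counts is insensitive to small integer shifts (B.4).

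### B.1 Preliminaries

We write TV and KL for total variation distance and Kullback–Leibler divergence. We use their joint convexity and Pinsker's inequality, together with the following form of Assouad's argument.

**Lemma B.1.** *Let $0<\delta\le\kappa/2$. For each $b\in[-\delta,\delta]^m$, fix a prior on admissible $\theta^*$ and $(p_{li})$. Let $\mathbb P_b$ be the resulting law of the estimator's input when the item parameters are $b$. If $\mathrm{TV}(\mathbb P_b,\mathbb P_{b'})\le1/4$ whenever $b$ and $b'$ differ in one coordinate, then the worst-case risk is at least $m\delta^2/12$.*

*Proof.* Take $\beta^*=\delta\sum_{j\le m/2}s_j(e_{2j-1}-e_{2j})$ with independent uniform signs $s_j$. Flipping one sign changes two coordinates, so it changes the law by at most $1/2$ in total variation. Any guess of $s_j$, including the sign of $\beta_{2j-1}$, is therefore wrong with probability at least $1/4$. Each such error costs at least $\delta^2$, and $\lfloor m/2\rfloor\ge m/3$. ∎

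If $p>1/4$, take all $p_{li}=1$ and $\theta^*=0$. Changing one coordinate of $b$ gives KL at most $Cn\delta^2$, so every estimator has worst-case risk at least $cm/n$. This implies Theorems 3.2 and 3.3 for such $p$.

From now on, $p\le1/4$ and $\rho_0=2p$. The vectors $b,b'\in[-\delta,\delta]^m$ differ only in coordinate $i$, and $\delta\le\kappa/2$.

### B.2 Hiding single responses

Let $\eta(t)=\sinh t/\sinh\kappa$, so that $|\eta(t)|\le1/2$ for $|t|\le\kappa/2$. Generate a user of *activity* $\rho\in[\rho_0,1/2]$ as follows. Draw a uniform sign $\epsilon$, give her ability $\epsilon\kappa$, and show her item $j$ with probability
$$\rho\,(1+\epsilon\,\eta(b_j))\in[p,3/4].$$
Let $K_{\rho,b}$ be the law of her row, and $K^A_{\rho,b}$ the law of her assignment.

The identity $\sigma(x)-\sigma(y)=\sinh(\frac{x-y}2)/(2\cosh\frac x2\cosh\frac y2)$ gives
$$\eta(t)=\frac{1-\sigma(\kappa-t)-\sigma(-\kappa-t)}{\sigma(\kappa-t)-\sigma(-\kappa-t)},\qquad\text{so}\qquad \frac12\sum_{\epsilon=\pm1}(1+\epsilon\eta(t))\,\sigma(\epsilon\kappa-t)=\frac12. \tag{7}$$
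Thus each single entry equals $1,0,*$ with probabilities $\rho/2,\ \rho/2,\ 1-\rho$, whatever $b$ is.

**Lemma B.2.** *For $\rho\in[\rho_0,1/2]$,*
$$\mathrm{KL}(K_{\rho,b}\|K_{\rho,b'})\le C\rho\min\{1,m\rho\}\delta^2,\qquad \mathrm{TV}(K_{\rho,b},K_{\rho,b'})\le Cm\rho^2\delta,$$
$$\mathrm{KL}(K^A_{\rho,b}\|K^A_{\rho,b'})\le Cm\rho^2\delta^3,\qquad \mathrm{TV}(K^A_{\rho,b},K^A_{\rho,b'})\le Cm\rho^2\delta^2.$$

*Proof.* Let $\ell_{\epsilon,t}$ be the law of entry $i$ given $\epsilon$ when $b_i=t$. Its three probabilities are at least $c\rho$ and are $C\rho$-Lipschitz in $t$. So $\ell_{\epsilon,b_i}$ and $\ell_{\epsilon,b_i'}$ have KL at most $C\rho\delta^2$ and TV at most $C\rho\delta$.

Put $\alpha=\min\{1,2m\rho\}$. Given $\epsilon$, all other entries are missing with probability at least $1-\alpha$. Their law is therefore $(1-\alpha)R_*+\alpha R_\epsilon$, where $R_*$ is the point mass at $(*,\dots,*)$ and $R_\epsilon$ is a probability law that does not depend on $b_i$. Hence
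$$K_{\rho,b}=(1-\alpha)\,\frac{\ell_{+,b_i}+\ell_{-,b_i}}2\otimes R_*+\frac\alpha2\sum_\epsilon\ell_{\epsilon,b_i}\otimes R_\epsilon .$$
The first term does not depend on $b_i$, by (7). Convexity gives the first two bounds.

For the assignments, the law of $A_{-i}=(A_j)_{j\ne i}$ is the same under $b$ and $b'$. Let $\mu=\mathbb E[\epsilon\mid A_{-i}]$. Then $\mathbb E|\mu|$ equals the TV distance between the laws of $A_{-i}$ given $\epsilon=1$ and given $\epsilon=-1$. Consequently $\mathbb E\mu^2\le\mathbb E|\mu|\le Cm\rho\delta$.

Given $A_{-i}$, the variable $A_i$ is Bernoulli with mean $\rho(1+\mu\eta(b_i))\in[\rho/2,3/4]$. Replacing $b_i$ by $b_i'$ costs at most $C\rho\mu^2\delta^2$ in KL and $C\rho|\mu|\delta$ in TV. Taking expectations gives the last two bounds. ∎

*Proof of Theorem 3.2.* Give every user activity $\rho_0$. By Lemma B.2, the full data under $b$ and $b'$ have KL at most $Cnp^2\min\{m,1/p\}\delta^2$. Apply Lemma B.1 with $\delta^2=c/\max\{1,np^2\min\{m,1/p\}\}$. ∎

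### B.3 Matching moments

**Lemma B.3.** *There are finitely many $\rho_j\in[\rho_0,1/2]$ and real numbers $\gamma_j$, indexed by $j\ge1$, such that*
$$\sum_j\gamma_j\rho_j^t=\rho_0^t\quad(2\le t\le r),\qquad \sum_j|\gamma_j|\rho_j\le16p^2\min\{r^2,1/p\}.$$

*Proof.* Put $B=\min\{1,4r^2\rho_0\}$. We claim that every polynomial $F$ of degree less than $r$ with $F(0)=0$ satisfies
$$|F(\rho_0)|\le B\max_{[\rho_0,1/2]}|F|. \tag{8}$$
This is trivial if $B=1$ or $F=0$, so assume otherwise.

The Markov brothers' inequality states that a polynomial of degree $d$ on an interval of length $w$ satisfies $\max|F'|\le(2d^2/w)\max|F|$. Hence $|F(x)|\le4r^2x\max_{[0,1/2]}|F|$ on $[0,1/2]$. Since $4r^2\rho_0<1$, the maximum of $|F|$ is not attained in $[0,\rho_0]$, and (8) follows.

By (8) and the separation theorem, the vector $(\rho_0,\dots,\rho_0^{r-1})$ lies in $B$ times the convex hull of the compact set $\{\pm(x,\dots,x^{r-1}):x\in[\rho_0,1/2]\}$. So $\rho_0^t=\sum_jc_j\rho_j^t$ for $1\le t\le r-1$, with $\sum_j|c_j|\le B$. Take $\gamma_j=\rho_0c_j/\rho_j$. ∎

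### B.4 Smoothing the counts

For $\emptyset\ne U\subseteq S\subseteq[m]$ with $|S|\le r$, define
$$\Phi_{S,U}(X_l)=\prod_{j\in S}A_{lj}\prod_{j\in U}X_{lj},\qquad T=\sum_l\Phi(X_l)\in\mathbb Z^D .$$
By inclusion–exclusion, $(A,T)$ determines the counts of order $r$. The dimension satisfies
$$D\le D_0:=\sum_{j\le r}\binom mj2^j\le m^{3r}.$$

**Lemma B.4.** *Let $(A^0,T^0)$ be the assignment and the statistic of $n_0\ge1$ independent users with law $K_{1/2,b}$. For every $v\in\mathbb Z^D$,*
$$\mathrm{TV}\big((A^0,T^0),\,(A^0,T^0+v)\big)\le m^{Cr}\,n_0^{-1/3}\,\|v\|_1 .$$

*Proof.* By the triangle inequality, we may assume that $v$ is a coordinate vector $e$.

*Step 1: the characteristic function.* For one user and $\xi\in[-\pi,\pi]^D$, let $\phi(\xi)$ be the conditional expectation of $e^{\mathrm i\langle\xi,\Phi\rangle}$ given her sign $\epsilon$ and her assignment.

Given $\epsilon$, draw a second independent response $X'_j$ to every item, and put $W_j=(A_j,X_j,X'_j)\in\{0,1\}^3$. Write $a^S=\prod_{j\in S}a_j$. Then
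$$\mathbb E\big[|\phi(\xi)|^2\mid\epsilon\big]=\mathbb E[\cos G(W)\mid\epsilon],\qquad G(a,x,x')=\sum_{S,U}\xi_{S,U}\,a^S\big(x^U-(x')^U\big).$$
Fix $\epsilon$. The $W_j$ are independent and take each of their eight values with probability at least a constant $c_0>0$. Let $|t|_\circ$ denote the distance from $t$ to $2\pi\mathbb Z$, and put $q=\mathbb E[\,|G(W)|_\circ\mid\epsilon]$.

Fix any $y\in(\{0,1\}^3)^m$. Let $W^I$ be $W$ with the coordinates in $I$ replaced by those of $y$. Each term of $G$ involves at most $r$ items, so the Möbius coefficients of $I\mapsto G(W^I)$ vanish on sets of size greater than $r$. Therefore
$$G(y)=\sum_{|J|\le r}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}G(W^I).$$
There are $D_0$ terms. Each $W^I$ has the law of $W$ conditioned on an event of probability at least $c_0^r$. The triangle inequality for $|\cdot|_\circ$ gives $|G(y)|_\circ\le D_0c_0^{-r}q$ for every $y$.

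The number $\xi_{S,U}$ is the coefficient of $a^Sx^U$ in the multilinear polynomial $G(a,x,0)$. It is thus a signed sum of at most $4^r$ values of $G$. Since $|\xi_{S,U}|=|\xi_{S,U}|_\circ$,
$$\|\xi\|_\infty\le\Lambda q,\qquad \Lambda=D_0(4/c_0)^r\le m^{Cr}.$$
Using $1-\cos t\ge|t|_\circ^2/5$ and Jensen's inequality, we obtain $\mathbb E|\phi(\xi)|^2\le1-\|\xi\|_\infty^2/(5\Lambda^2)$.

Let $g$ be the conditional mass function of $T^0$ given all signs and assignments. The users are independent, so its Fourier transform satisfies
$$\mathbb E|\hat g(\xi)|\le\exp\big(-n_0\|\xi\|_\infty^2/(10\Lambda^2)\big). \tag{9}$$

*Step 2: from Fourier decay to total variation.* Fix a Schwartz function $\psi$ on $\mathbb R$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. For $0<\tau\le1$, let $\psi_\tau(t)=\tau\psi(\tau t)$ for $t\in\mathbb Z$. By Poisson summation, its Fourier series equals $\hat\psi(\cdot/\tau)$ on $[-\pi,\pi]$. Also
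$$\sum_t|\psi_\tau(t)-\psi_\tau(t-1)|\le\tau\int|\psi'|.$$

Write $g=g*\psi_\tau+g_1$, with convolution in the direction $e$. Fourier inversion and (9) give
$$\mathbb E\|g_1\|_\infty\le(2\pi)^{-D}\int_{|\xi_e|>\tau}\mathbb E|\hat g(\xi)|\,d\xi\le e^{-n_0\tau^2/(10\Lambda^2)}.$$
The difference $g-g(\cdot-e)$ is supported on at most $2(n_0+1)^D$ points. Summing over these points,
$$\mathbb E\|g-g(\cdot-e)\|_1\le C\tau+4(n_0+1)^De^{-n_0\tau^2/(10\Lambda^2)} .$$

Choose $\tau^2=10\Lambda^2(D+1)\log(n_0+1)/n_0$. If $\tau\le1$, the right side is at most $C\tau$. If $\tau>1$, the left side is trivially at most $2\tau$. The left side bounds the required TV distance, and $C\tau\le m^{Cr}n_0^{-1/3}$. ∎

### B.5 Putting it all together

*Proof of Theorem 3.3, part 1.* Put $N=np^2\min\{r^2,1/p\}$. Then $m^{Cr}\le N\le n/4$. In view of Theorem 3.2, it suffices to prove $\mathcal R_r\ge cm/N$. Let $\delta=c_1/\sqrt N$, where $c_1\le\min\{1,\kappa/2\}$ will be chosen small.

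*The prior.* Give $n_0=\lceil N\rceil$ users activity $1/2$, and call them the smoothing users. Take $\rho_j,\gamma_j$ from Lemma B.3, and put $\Gamma=1+\sum_j|\gamma_j|$. Every other user independently has law
$$P_b=\frac1\Gamma\Big(K_{\rho_0,b}+\sum_j|\gamma_j|K_{\rho_j,b}\Big).$$
This describes a prior on admissible abilities and sampling probabilities. Let $\mathbb P_b$ be the law of $(A,T)$. By Lemma B.3,
$$n\sum_j|\gamma_j|\rho_j\le16N,\qquad n\Big(\rho_0^2+\sum_j|\gamma_j|\rho_j^2\Big)\le20N. \tag{10}$$

*Step 1: two hybrids with equal means.* Define
$$Q=\frac1\Gamma\Big(K_{\rho_0,b}+\sum_{\gamma_j>0}\gamma_jK_{\rho_j,b'}+\sum_{\gamma_j<0}|\gamma_j|K_{\rho_j,b}\Big),$$
and define $Q'$ by interchanging $b$ and $b'$.

The laws $P_b$ and $Q$ have the same first component, as do $P_{b'}$ and $Q'$. Lemma B.2, convexity and (10) therefore give
$$n\,\mathrm{KL}(P_b\|Q)+n\,\mathrm{KL}(P_{b'}\|Q')+n_0\,\mathrm{KL}(K_{1/2,b'}\|K_{1/2,b})\le CN\delta^2 .$$
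At a cost of $Cc_1$ in total variation, we may thus assume that the smoothing users have law $K_{1/2,b}$ under both hypotheses, and that the other users have laws $Q$ and $Q'$ respectively.

With $\Delta_\rho=K_{\rho,b'}-K_{\rho,b}$, we have
$$\Gamma\,(Q'-Q)=\Delta_{\rho_0}-\sum_j\gamma_j\Delta_{\rho_j}.$$
The integral of $\Phi_{S,U}$ against $\Delta_\rho$ equals $\rho^{|S|}$ times a number that does not depend on $\rho$. By (7), this number is zero when $|S|=1$. Lemma B.3 covers $2\le|S|\le r$. Hence
$$\mathbb E_Q\Phi=\mathbb E_{Q'}\Phi. \tag{11}$$

*Step 2: equal assignments.* The mixtures $Q$ and $Q'$ have the same weights. Let $Q^A$ and $Q'^A$ be their assignment laws. Lemma B.2, (10) and $\delta\le N^{-1/2}$ give
$$n\,\mathrm{TV}(Q,Q')\le Cm\sqrt N,\qquad n\,\mathrm{TV}(Q^A,Q'^A)\le Cm,\qquad n\,\mathrm{KL}(Q^A\|Q'^A)\le Cm/\sqrt N .$$

Let $\tilde Q$ draw an assignment from $Q^A$ and then draw responses from the conditional law under $Q'$. The TV distance and the KL divergence from $\tilde Q$ to $Q'$ equal those from $Q^A$ to $Q'^A$. So replacing $Q'$ by $\tilde Q$ for all non-smoothing users costs at most $C\sqrt m\,N^{-1/4}$ in total variation. Moreover, using (11),
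$$n\,\mathrm{TV}(Q,\tilde Q)\le Cm\sqrt N,\qquad n\,\|\mathbb E_Q\Phi-\mathbb E_{\tilde Q}\Phi\|_\infty\le Cm. \tag{12}$$

*Step 3: coupling.* The laws $Q$ and $\tilde Q$ have the same assignment marginal. They can therefore be coupled so that the assignments always agree and the rows differ with probability $\mathrm{TV}(Q,\tilde Q)$. Do this independently for all non-smoothing users, and let $V$ be the difference of their total contributions to $T$.

Each coordinate of $V$ is a sum of independent variables with values in $\{-1,0,1\}$. By (12), its mean is at most $Cm$ in absolute value and its variance is at most $Cm\sqrt N$. Hence
$$\mathbb E\|V\|_1\le CDmN^{1/4}.$$

Condition on the coupled rows and apply Lemma B.4 to the smoothing users, who are independent of them. The two laws of $(A,T)$ differ in total variation by at most $m^{Cr}N^{-1/3}\,\mathbb E\|V\|_1$. Adding the costs of the three steps,
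$$\mathrm{TV}(\mathbb P_b,\mathbb P_{b'})\le Cc_1+m^{Cr}N^{-1/12}.$$
This is at most $1/4$ if $c_1$ is small and the constant in the hypothesis $np^2\ge m^{Cr}$ is large. Lemma B.1 gives $\mathcal R_r\ge cm/N$. ∎

*Proof of Theorem 3.3, part 2.* Repeat the argument with $r=2$, with all abilities equal to $0$, and with $\eta$ replaced by $0$. Delete from $\Phi$ the coordinates with $|S|=1$. The remaining coordinates determine
$$Y_{ij}=T_{\{i,j\},\{i\}}-T_{\{i,j\},\{i,j\}}.$$

The proof of Lemma B.4 is unchanged. Step 1 needs only the bound $\mathrm{KL}(K_{\rho,b}\|K_{\rho,b'})\le C\rho\delta^2$, which still holds, and it used (7) only for the deleted coordinates. Step 2 is unnecessary, because the assignment law no longer depends on $b$.

In Step 3, couple $Q$ and $Q'$ so that they share the activity, the assignment and every response other than that to item $i$. The vector $\Phi$ changes only if this response changes and the user answers both item $i$ and another item. For activity $\rho$, this has probability at most $Cm\rho^2\delta$. By (10) and (11), each coordinate of $V$ has mean zero and variance at most $Cm\sqrt N$. The proof ends as before, with $N=4np^2$. ∎

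## C Proofs of Results in Section 4

*Proof of Proposition 4.1.* Let $n_0=\lceil np^2\rceil$. Each $Y_{ij}$ with $i\ne j$ is a sum of independent Bernoulli variables, with mean
$$y=\big(n_0+(n-n_0)p^2\big)/4\in[n_0/4,\ n_0/2].$$
Put $M_{ij}=Y_{ij}+\nu$ for $i\ne j$, and $M_{ii}=y$. Fix a small constant $\varepsilon>0$. By Chernoff's bound and $np^2\ge C\log m$, all $M_{ij}$ lie in $[(1-\varepsilon)y,(1+\varepsilon)y]$ with probability at least $23/24$.

On this event, the stationarity equation $\pi_i\sum_jM_{ij}=\sum_j\pi_jM_{ji}$ gives
$$\frac{1-\varepsilon}{1+\varepsilon}\le m\pi_i\le\frac{1+\varepsilon}{1-\varepsilon}.$$
For small $\varepsilon$, the truncation is therefore inactive, $\|\beta\|_\infty\le1$, and $f=e^\beta$ is proportional to $\pi$. Let $g_i=\sum_{j\ne i}(Y_{ij}-Y_{ji})$. Stationarity gives
$$g_i=\sum_j\big[(f_j-1)M_{ji}-(f_i-1)M_{ij}\big],$$
so
$$\|g\|_2\le4my\,\|f-\mathbf 1\|_2\le Cmn_0\|\beta\|_2. \tag{13}$$

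On the other hand, $g=\sum_lk_l\Pi_{S_l}(X_{lj}-\tfrac12)_{j\le m}$. Given $A$, this is a sum of fixed vectors with independent uniform signs. Hence
$$\mathbb E[\|g\|_2^2\mid A]=\tfrac14\sum_lk_l^2(k_l-1)\ge n_0m^3/8,\qquad \mathbb E[\|g\|_2^4\mid A]\le3\,\mathbb E[\|g\|_2^2\mid A]^2 .$$
By the Paley–Zygmund inequality, $\|g\|_2^2\ge n_0m^3/16$ with probability at least $1/12$. Together with (13), this gives $\|\beta\|_2^2\ge cm/n_0$ with probability at least $1/24$. ∎

*Proof of Theorem 4.2.* Call user $l$ *isolated* if some polynomial $F$ of degree at most $r-1$ equals $1$ at her assignment row $A_l$ and $0$ at the assignment row of every other user. This property and such an $F$ can be determined from $A$. The responses of an isolated user are then determined by the counts of order $r$, because
$$A_{li}X_{li}=\sum_{l'}F(A_{l'})\,A_{l'i}X_{l'i}.$$

Let $\omega(k)=1/k$ for $k\le m/4$, and $\omega(k)=1/m$ otherwise. If every user with $k_l\le m/4$ is isolated, then $Y^\omega$ can be computed from $Y/m$ by correcting the contributions of these users. In that case run Algorithm 1 with weight $\omega$, and otherwise return $0$. This estimator has order $r$.

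Theorem A.1 applies to $\omega$ with $h=0$ and $\lambda\ge np/3$. Returning $0$ costs at most $\kappa^2m$. It therefore remains to show that we return $0$ with probability at most $1/n$.

A user with $\sum_ip_{li}>m/2$ has $k_l\le m/4$ with probability at most $e^{-m/16}$. Now fix a user with $\sum_ip_{li}\le m/2$. At least $m/3$ items have $p_{li}\in[p,3/4]$. From these, choose $r-1$ disjoint blocks of size
$$t=\lfloor m/(3(r-1))\rfloor\ge m/(6r).$$
Let $a_1,\dots,a_{r-1}\in\{0,1\}^t$ be her assignments on these blocks, and put $\varepsilon=e^{-pt/8}$.

*Claim.* On any event of probability greater than $j\varepsilon$ determined by $a_1,\dots,a_j$, the values of $a_1\otimes\dots\otimes a_j$ span a space of dimension at least $(t/2)^j$.

For $j=1$, consider a subspace of dimension $d<t/2$. On it, some $d$ coordinates determine all the others. Each coordinate of $a_1$ takes any given value with probability at most $1-p/4$. So the subspace has probability at most $(1-p/4)^{t/2}\le\varepsilon$. The same holds for every block.

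For $j>1$, consider the values of $a_j$ whose section of the event has probability greater than $(j-1)\varepsilon$. These values have total probability greater than $\varepsilon$, so they include at least $t/2$ linearly independent vectors. By induction, each of the corresponding sections spans at least $(t/2)^{j-1}$ dimensions. After tensoring with the independent vectors, these spans form a direct sum. This proves the claim.

Condition on the assignments of the other users. Their tensors on the same blocks span a space of dimension at most $n-1<(t/2)^{r-1}$. By the claim, the tensor of user $l$ lies in this space with probability at most $r\varepsilon$. If it lies outside, a separating linear functional gives the required polynomial $F$, and she is isolated.

A union bound shows that we return $0$ with probability at most
$$n\big(e^{-m/16}+re^{-mp/(48r)}\big),$$
which is at most $1/n$ when $mp\ge Cr\log(mn)$. ∎
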